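# Optimal basins of attraction for orthogonal memories in a continuous Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hebbian storage of two-valued orthogonal memories in a graded response network with a continuum of units. The response is a sigmoid that is concave on the positive half-line, or the sign function. The basin of each memory has been claimed to contain a ball whose radius is $1/\sqrt2$ times the norm of the memory, whatever the number $p$ of memories. We disprove this claim and find the optimal replacements for this class of responses. Orthogonality alone guarantees the factor $1/\sqrt p$, which is exact in the worst case when $p$ is a power of two. If products of four distinct memories also have mean zero, the best factor valid for all $p$ is $1/\sqrt{3+\sqrt5}$, the claimed value divided by the golden ratio. If all even products have mean zero, it is $1/2$. This last value is exact for the sign function; for smooth responses it is the limit of retrieval at a rate uniform in the gain. The last two bounds also hold for countably many memories.

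**Keywords:** associative memory, Hopfield model, continuous topology, basins of attraction, moment problem, Rademacher sums.

## 1 Introduction

In the networks of Little [11] and Hopfield [8], a memory is useful only if the dynamics can recover it from a corrupted copy. The natural measure of this ability is the radius of the largest ball, centred at the memory, that lies in its basin of attraction.

Segura [14] extended the graded response model to a continuous domain $K$ and showed that any finite number $p$ of orthogonal patterns with values $\pm V_*$ can be stored. The main quantitative statement of that work, its Theorem 5.1, gives the radius as $V_*\sqrt{|K|/2}$ for every $p\ge2$. The proof assumes that the most dangerous perturbation points towards another memory. This is not so, and the statement fails for $p=4$ at every gain and for $p=3$ at high gain. It is therefore left open whether unlimited capacity is compatible with basins of a fixed size, and how large that size can be.

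In this paper we answer both questions for concave sigmoids together with their infinite gain limit, the sign function. The answer depends on which products of distinct memories have mean zero.

| Products with mean zero | Guaranteed radius | Sense in which it is optimal |
|---|---|---|
| pairs | $V_*\sqrt{\lvert K\rvert/p}$ | attained for every response, if $p$ is a power of two |
| pairs and quadruples | $V_*\sqrt{\lvert K\rvert/(3+\sqrt5)}$ | approached for large $p$, by the sign function and by tanh at high gain |
| all even products | $V_*\sqrt{\lvert K\rvert/4}$ | for finite $p\ge4$, exact for the sign function; beyond it, retrieval times for tanh are unbounded in the gain |

Inside these balls the convergence is exponential, at a rate that does not depend on $p$.

The closest earlier results concern discrete networks. Personnaz, Guyon and Dreyfus [13] obtained the Hamming radius $N/2p$ for $p$ orthogonal patterns on $N$ binary neurons, and the first row of the table is an elementary analogue of their bound. Basins of fixed relative size are known for random patterns, with high probability and with $p$ suitably small relative to $N$ [10][12]. Bovier and Gayrard [6] studied the free energy near such patterns. Our main contributions, the second and third rows, are deterministic, place no bound on $p$ and have optimal constants.

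Several ingredients are borrowed. Mixture states go back to Amit, Gutfreund and Sompolinsky [3]; see [7] for a recent rigorous treatment. Squared polynomial majorants and their extremal three-point laws belong to the Chebyshev–Markov moment theory [1], which was applied to signs with limited independence in [4]. Conditioning a sum of random signs on its largest term, and using characteristic functions when all terms are small, are familiar from [5][9].

Section 2 describes the responses and Section 3 the memories. Section 4 contains the stability estimates, from which Section 5 derives the main theorem. Section 6 proves optimality by means of spurious states, and Section 7 treats finitely many neurons.

## 2 Basic definitions and first results

Let $K\subset\mathbb R^d$ be compact, with Lebesgue measure $|K|>0$. We write $\|\cdot\|$ for the norm of $L^2(K)$ and $\langle w\rangle=|K|^{-1}\int_Kw$. The activity evolves by

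$$\frac{\partial v}{\partial t}=-v+g(Tv),\tag{1}$$

where $T$ is the synaptic operator. We call $g$ *admissible* in either of two cases:

1. $g$ is odd, bounded, $C^1$ and concave on $[0,\infty)$, with $0<g(s)<g'(0)s$ for $s>0$;
2. $g=\operatorname{sgn}$, with $\operatorname{sgn}0=0$.

In the first case $g$ is Lipschitz, and (1) has unique global solutions in $L^2(K)$. In the second, a solution is a locally absolutely continuous curve satisfying (1) for almost every $t$, and our estimates apply to every solution.

As in [14], fix $V_*>0$ with $g(V_*^3)=V_*$. Put

$$f(s)=\frac{g(V_*^3s)}{V_*},\qquad M=\sup_{0<s<1}\,(f(s)-s).$$

Then $f(1)=1$ and $0<M\le1$. Some condition such as concavity is needed: without it $f$ may have other fixed points arbitrarily close to 1, and there is no uniform radius even for one memory.

The basic example is $g(s)=\tanh\sigma s$, with $V_*=\tanh\beta$ and $\sigma=\beta/V_*^3$. It gives $f_\beta(s)=\tanh(\beta s)/\tanh\beta$. By *high gain* we mean $\beta\to\infty$.

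For $0<c<1$ define

$$r_c(y)=\min\Big\{1,\frac{(y-1+c)_+}{2c}\Big\},$$

and let $r_0(y)=\frac12(1+\operatorname{sgn}(y-1))$. For $0\le c<1$ put $L_c(y)=y^2-2y\,r_c(y)$.

**Lemma 2.1:** There is a finite positive measure $\lambda$ on $[0,1)$ such that $\int(1-c)\,d\lambda\ge M$ and

$$y\,[f(1-y)-(1-y)]\ge\int L_c(y)\,d\lambda(c)\qquad\text{for all real }y.$$

**Proof:** For the sign function take the unit mass at 0. Otherwise let $\ell_c(s)=\max\{-c,\min\{s,c\}\}$, and let $\nu=-df'$ on $(0,\infty)$. Since $f'$ decreases to zero, $f=\int\ell_c\,d\nu$. In particular $\int\min\{1,c\}\,d\nu=1$, so

$$f(s)-s=\int[\ell_c(s)-\min\{1,c\}s]\,d\nu(c).$$

Set $s=1-y$. The integrand multiplied by $y$ is nonnegative if $c\ge1$, and equals $cL_c(y)$ if $c<1$. Take $d\lambda=c\,d\nu$ on $(0,1)$. For $0\le s\le1$ the integrand vanishes if $c\ge1$ and is at most $c(1-c)$ if $c<1$. This gives the bound on $M$. ∎

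**Lemma 2.2:** $L_c\ge(1-c)L$ for $0\le c<1$, where

$$L(y)=\begin{cases}y^2,&y\le1/2,\\ y(1-y),&1/2\le y\le1,\\ -y^2,&y>1.\end{cases}$$

**Proof:** For $y<1-c$ we have $L_c=y^2$. For $1-c\le y\le1$ and $c>0$ we have $L_c=\frac{1-c}{c}y(1-y)$, while $L_0(1)=0$. For $y>1$ we have $y-2r_c(y)\ge c-1$. Each of these gives the claim on its range. ∎

## 3 Orthogonal memories, Hebbian synapses

Let $v^\mu=V_*\xi^\mu$ be a family of $p\ge2$ memories, with $\xi^\mu:K\to\{-1,1\}$ measurable. We allow countable families and then write $p=\infty$. The family is

- *orthogonal* if every product of two distinct $\xi^\mu$ has mean zero;
- *orthogonal of order four* if this holds for products of two and of four distinct $\xi^\mu$;
- *fully orthogonal* if it holds for products of any positive even number of distinct $\xi^\mu$.

These notions coincide for $p\le3$. The Rademacher functions on $[0,1]$ form an infinite fully orthogonal family.

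The Hebb rule is

$$Tv=\frac1{|K|}\sum_\mu v^\mu\int_Kv^\mu v=V_*^2Pv,\tag{2}$$

where $P$ is the orthogonal projection onto the closed span of the memories. For $p=\infty$ there is no square integrable kernel, but (2) still defines a bounded operator. With $u=v/V_*$, equation (1) becomes

$$\dot u=-u+f(Pu).\tag{3}$$

Fix one memory, labelled $\xi^1$, and define

$$y=1-\xi^1Pu,\qquad \varrho=\langle y^2\rangle=\frac{\|Pv-v^1\|^2}{V_*^2|K|}.$$

With $\eta_j=\xi^1\xi^j$ for $j\ge2$, we can write

$$y=a+bS,\qquad b\ge0,\quad a^2+b^2=\varrho,\qquad S=\sum_{j\ge2}a_j\eta_j,\quad\sum a_j^2=1.\tag{4}$$

**Lemma 3.1:** If the family is orthogonal of order four, then

$$\langle S\rangle=\langle S^3\rangle=0,\qquad\langle S^2\rangle=1,\qquad\langle S^4\rangle\le3.$$

If it is fully orthogonal, the $\eta_j$ are independent symmetric signs under the normalized measure on $K$.

**Proof:** A product of $k\ge1$ distinct $\eta_j$ is a product of $2\lceil k/2\rceil$ distinct $\xi^\mu$. It therefore has mean zero for $k\le4$ in the first case, and for all $k$ in the second. The second property is independence. The first gives the moments by expansion, with $\langle S^4\rangle=3(\sum a_j^2)^2-2\sum a_j^4$. The same formula shows that an infinite series converges in $L^4$. ∎

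**Lemma 3.2:** Along any solution, for almost every $t$,

$$\dot\varrho\le-2\int\langle L_c(y)\rangle\,d\lambda(c).$$

**Proof:** The function $Pu-\xi^1=-\xi^1y$ lies in the range of $P$, and $f$ is odd. Hence

$$\tfrac12\dot\varrho=\big\langle(Pu-\xi^1)(f(Pu)-Pu)\big\rangle=-\big\langle y\,[f(1-y)-(1-y)]\big\rangle.$$

Now apply Lemma 2.1. ∎

## 4 Stability of the memories

By Lemma 3.2, stability follows from lower bounds for $\langle L_c(y)\rangle$. These no longer involve the response. We may assume $\varrho>0$ throughout.

### 4.1 Orthogonality of orders two and four

**Theorem 4.1:** For a finite orthogonal family, if $\varrho=\theta^2/p$ with $0<\theta<1$, then

$$\langle L_c(y)\rangle\ge\tfrac12(1-c)(1-\theta^2)\varrho\qquad(0\le c<1).$$

**Proof:** By Cauchy–Schwarz, $|y|\le\sqrt{p\varrho}=\theta$ pointwise. Thus $L(y)\ge(1-\theta)y^2\ge\frac12(1-\theta^2)y^2$, and Lemma 2.2 applies. ∎

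**Theorem 4.2:** Let $\gamma=1/(3+\sqrt5)$. For a family orthogonal of order four, if $\varrho=\theta^2\gamma$ with $0<\theta<1$, then

$$\langle L_c(y)\rangle\ge(1-c)(1-\theta^2)\varrho\qquad(0\le c<1).$$

**Proof:** Put $\delta=\frac12-2\gamma$. Then $4\gamma^2-6\gamma+1=0$ and $0<\delta<\frac18<\gamma$. Let $q(y)=y^2+\delta\theta(y-\theta)$. We claim that

$$L(y)\ge y^2-2q(y)^2\qquad\text{for all real }y.\tag{5}$$

This is clear for $y\le\frac12$. For $y>1$ it follows from $q(y)\ge y$. For $\frac12\le y\le1$ we have $\theta(y-\theta)\ge y-1\ge-y$, so $q(y)\ge y(y-\frac18)>0$. Moreover,

$$\big(y-\tfrac18\big)^2\ge y-\tfrac38\ge y+1-\sqrt2\ge1-\frac1{2y}.$$

Hence $2q^2\ge2y^2-y=y^2-L$, which proves (5).

Write $y=\theta(A+BS)$, with $A^2+B^2=\gamma$. Then

$$\theta^{-2}q(y)=(\gamma+\delta A-\delta)+B(2A+\delta)S+B^2(S^2-1).$$

By Lemma 3.1 the three terms are orthogonal, and $\langle(S^2-1)^2\rangle\le2$. Substituting $B^2=\gamma-A^2$, we obtain

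$$\begin{aligned}\theta^{-4}\langle q^2\rangle&\le(\gamma+\delta A-\delta)^2+(\gamma-A^2)(2A+\delta)^2+2(\gamma-A^2)^2\\&=(\gamma-\delta)^2+\gamma\delta^2+2\gamma^2+(6\gamma\delta-2\delta^2)A-4\delta A^3-2A^4\\&=\frac\gamma2-2(A-\gamma)^2\big[(A+\gamma+\delta)^2+2\gamma^2+2\gamma\delta-\delta^2\big].\end{aligned}$$

The last equality uses $\delta=\frac12-2\gamma$ and $4\gamma^2=6\gamma-1$. The bracket is positive, so $2\langle q^2\rangle\le\theta^4\gamma=\theta^2\varrho$. Now use (5) and Lemma 2.2. ∎

### 4.2 Full orthogonality

Four moments cannot give more than Theorem 4.2, as Section 6 will show. To go further we need an inequality for independent signs.

**Lemma 4.3:** Let $S=\sum a_j\eta_j$, with independent symmetric signs $\eta_j$ and $\sum a_j^2=1$. Let $C>0$. Suppose that a Borel function $\Phi:[0,\infty)\to[0,\infty)$ satisfies

$$\Phi(s)\le\tfrac87\big(s^2-\tfrac54\big)_+\quad\text{for }s\le\sqrt3,$$

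$$\Phi(s)\le\min\{1+s^2,\;2C(s^2-1)_+\}\quad\text{for all }s.$$

Then $\langle\Phi(|S|)\rangle\le\max\{C,\frac{39}{40}\}$.

**Proof:** We may assume $a_j\ge0$. Let $\alpha=\max a_j$. If $\alpha=1$, then $\Phi(|S|)=0$.

*First case: $\frac12\le\alpha<1$.* Remove a largest term from $S$, and let $R$ be the absolute value of the remaining sum. Then $X=R^2/(1-\alpha^2)$ has mean 1, and $\langle\Phi(|S|)\rangle=\langle H\rangle$, where

$$H=\tfrac12\big[\Phi(R+\alpha)+\Phi(|R-\alpha|)\big].$$

If $R-\alpha\le\sqrt5/2$, the second term vanishes. Cauchy–Schwarz gives $(R+\alpha)^2\le X+1$, so $H\le CX$.

If $\sqrt5/2<R-\alpha\le\sqrt3$, then $R^2>2.5$ and $\Phi(R-\alpha)\le(R-\alpha)^2-1$. Thus

$$H\le R^2+\alpha^2=X\Big(1-\alpha^2+\frac{\alpha^2(1-\alpha^2)}{R^2}\Big)\le0.85\,X.$$

If $R-\alpha>\sqrt3$, then $R^2>4.9$ and

$$H\le R^2+\alpha^2+1=X\Big(1-\alpha^2+\frac{1-\alpha^4}{R^2}\Big)\le0.95\,X.$$

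Taking means settles this case.

*Second case: $\alpha<\frac12$.* Put

$$\phi(s)=\frac65\cos^2\frac{\pi s}2+\frac{s^2}6-\frac18.$$

We first check that $\Phi(s)\le s^2\phi(s)$. If $j$ is odd and $|s-j|\le1$, then $\cos^2(\pi s/2)\ge(s-j)^2$. Minimizing the resulting quadratic gives $\phi(s)\ge\frac6{41}j^2-\frac18$. So $\phi>0$ on $[0,2]$, which covers $s\le\sqrt5/2$, and $\phi>1.19$ on $[2,4]$. Note also that $\phi$ increases on $[1,2]$. The remaining ranges are as follows.

- On $[\sqrt5/2,\frac32]$ we have $\cos^2(\pi s/2)\ge2(s-1)^2$, and therefore
$$\phi(s)\ge\tfrac{12}5(s-1)^2+\tfrac16s^2-\tfrac18\ge\tfrac32s-1.64\ge\frac87-\frac{10}{7s^2}.$$
The middle inequality is a quadratic one with negative discriminant. The last follows from the arithmetic–geometric mean bound $\frac32s+\frac{10}{7s^2}\ge3(45/56)^{1/3}>2.785$.
- On $[\frac32,\sqrt3]$ we have $\phi\ge\phi(\frac32)=0.85$, while $\Phi/s^2\le\frac23$.
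- On $[\sqrt3,2]$ we have $\phi\ge\phi(\sqrt3)>1.37>1+s^{-2}$.
- On $[2,2.4]$ we have $\phi\ge\frac65\cos^2(1.2\pi)+\frac23-\frac18>1.3>1+s^{-2}$.
- On $[2.4,\infty)$ we have $\phi>1.19>1+s^{-2}$.

Next let $\chi(z)=\langle\cos zS\rangle=\prod_j\cos(a_jz)$. Since $0\le\pi a_j<\pi/2$, we have $\chi(\pi)\ge0$ and $\tan\pi a_j\ge\pi a_j$. Also $\sum a_j^4\le\frac14$. Therefore

$$\begin{aligned}-\langle S^2\cos\pi S\rangle=\chi''(\pi)&=\chi(\pi)\Big[\sum_{i\ne j}a_ia_j\tan(\pi a_i)\tan(\pi a_j)-\sum_ja_j^2\Big]\\&\ge\chi(\pi)\Big[\frac{3\pi^2}4-1\Big]\ge0.\end{aligned}$$

For an infinite series the identity follows by passing to the limit in the partial sums. We conclude that

$$\langle\Phi(|S|)\rangle\le\tfrac35\big(1+\langle S^2\cos\pi S\rangle\big)+\tfrac16\langle S^4\rangle-\tfrac18\le\tfrac35+\tfrac12-\tfrac18=\tfrac{39}{40}.\qquad∎$$

**Theorem 4.4:** For a fully orthogonal family, if $\varrho=\theta^2/4$ with $0<\theta<1$, then

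$$\langle L_c(y)\rangle\ge\tfrac1{40}(1-c)(1-\theta^2)\varrho\qquad(0\le c<1).$$

**Proof:** Put $W=\sqrt{1+S^2}$. By (4), $|y|\le\sqrt\varrho\,W=\theta W/2$ everywhere, and $y<\frac12$ where $S\le0$. Let $k\ge0$ be a nondecreasing function that vanishes on $(-\infty,\frac12]$. Since $S$ is symmetric,

$$2\langle y^2k(y)\rangle\le\varrho\,\langle W^2k(\theta W/2)\rangle\le\varrho\,\langle W^2k(W/2)\rangle.\tag{6}$$

We choose $k$ according to the value of $c$.

*(i) $\frac12\le c<1$.* Take $k(y)=1-1/(2y)$ for $y\ge\frac12$. We have $L_c=y^2$ for $y\le1-c$, and $L_c\ge\frac{1-c}cy(1-y)$ for $y\ge1-c$. In both ranges

$$L_c(y)\ge\frac{1-c}c\,\big(y^2-2y^2k(y)\big).$$

From $W\ge1+S^2/2-S^4/8$ we get $\langle W^2k(W/2)\rangle=2-\langle W\rangle\le\frac78$. By (6), $\langle L_c\rangle\ge(1-c)\varrho/8$.

*(ii) $\frac14\le c\le\frac12$.* Take $k(y)$ equal to $1-1/(2y)$ on $[\frac12,1]$, to $2-3/(2y)$ on $[1,\frac54]$, and to $\frac45$ beyond. Since $r_c\le r_{1/2}$ for $y\le1$ and $r_c\le r_{1/4}$ for $y\ge1$, we have $L_c\ge y^2-2y^2k$.

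On the intervals $[1,2]$, $[2,\frac52]$ and $[\frac52,\infty)$, the function $W^2k(W/2)$ equals $W(W-1)$, $W(2W-3)$ and $\frac45W^2$, respectively. It is at most $\frac{20}{21}(W^2-1)=\frac{20}{21}S^2$. On the first two intervals it suffices, by convexity, to check the endpoints, and on the third the bound is immediate. By (6), $\langle L_c\rangle\ge\varrho/21$.

*(iii) $0\le c\le\frac14$.* Take $k(y)$ equal to $0$ for $y\le\frac34$, to $2-3/(2y)$ on $[\frac34,1]$, and to $1$ for $y>1$. Again $L_c\ge y^2-2y^2k$. Define

$$\Phi(s)=w^2k(\theta w/2),\qquad w=\sqrt{1+s^2}.$$

Clearly $\Phi\le1+s^2$. In addition:

- for $w\le2$, $\ \Phi\le w(2w-3)_+\le\frac87(s^2-\frac54)_+\le(s^2-1)_+$;
- for $2\le w\le2/\theta$, $\ \Phi\le w^2/2\le s^2-1$;
- for $w>2/\theta$, $\ \Phi=w^2\le2(s^2-1)/(2-\theta^2)$.

Lemma 4.3 applies with $C=1/(2-\theta^2)$ and gives $\langle\Phi(|S|)\rangle\le1-(1-\theta^2)/40$. The first inequality of (6) completes the proof. ∎

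## 5 Basins of attraction

We can now state the main result.

**Theorem 5.1:** Let $g$ be admissible and let $T$ be given by (2). Set

$$(\gamma,\omega)=\begin{cases}\big(1/p,\ 1/2\big)&\text{for a finite orthogonal family},\\ \big(1/(3+\sqrt5),\ 1\big)&\text{for a family orthogonal of order four, }p\le\infty,\\ \big(1/4,\ 1/40\big)&\text{for a fully orthogonal family, }p\le\infty.\end{cases}$$

Then the basin of each memory $v^\mu$ contains the open ball with centre $v^\mu$ and radius $V_*\sqrt{\gamma|K|}$.

More precisely, suppose that $\|Pv_0-v^\mu\|\le\theta V_*\sqrt{\gamma|K|}$ with $0\le\theta<1$, and put $\kappa=\omega M(1-\theta^2)$. Then every solution starting at $v_0$ satisfies

$$\|Pv(t)-v^\mu\|\le e^{-\kappa t}\|Pv_0-v^\mu\|,\qquad\|v(t)-v^\mu\|\le(1+2t)e^{-\kappa t}\|v_0-v^\mu\|.$$

**Proof:** Take $\mu=1$. Lemmas 2.1 and 3.2, together with Theorem 4.1, 4.2 or 4.4, give

$$\dot\varrho\le-2\omega M\varrho\,(1-\varrho/\gamma)$$

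at almost every time at which $\varrho<\gamma$. Hence $\varrho$ never increases and stays at most $\theta^2\gamma$. So $\dot\varrho\le-2\kappa\varrho$, which is the first estimate.

By concavity, $f(s)$ lies between $s$ and $1$ for $s\ge0$. As $f$ is odd, $|f(s)-1|\le2|s-1|$ for all real $s$. Thus $\|f(Pu)-\xi^1\|\le2\|Pu-\xi^1\|$. By (3),

$$u(t)-\xi^1=e^{-t}(u_0-\xi^1)+\int_0^te^{s-t}\big(f(Pu(s))-\xi^1\big)\,ds.$$

Since $\kappa\le1$ and $\|Pv_0-v^1\|\le\|v_0-v^1\|$, the second estimate and the assertion about the ball follow. ∎

**Remark:** Only $Pv_0$ is constrained. The basin therefore contains a whole cylinder: the component of the error orthogonal to the memories may be arbitrarily large.

## 6 Spurious memories

We now show that spurious states prevent any increase of the three constants. The first lemma passes from the sign function to $f_\beta$.

**Lemma 6.1:** Consider a finite orthogonal family. Let $u_0=Pu_0$ be nonzero a.e., put $\bar u=P\operatorname{sgn}u_0$, and assume $\bar u\,u_0\ge0$ a.e. Let

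$$z(t)=\bar u+e^{-t}(u_0-\bar u).$$

For the sign function, the solution of (3) from $u_0$ has $Pu(t)=z(t)$. For $f_\beta$, we have $Pu(t)\to z(t)$ as $\beta\to\infty$, uniformly on bounded time intervals. If $\bar u\,u_0>0$ a.e., the convergence is uniform on $[0,\infty)$.

**Proof:** The function $z(t)$ has the sign of $u_0$. So $e^{-t}u_0+(1-e^{-t})\operatorname{sgn}u_0$ solves (3) for the sign function. It is the only solution, since $\operatorname{sgn}Pu$ is locally constant along it.

Both $u_0$ and $\bar u$ take finitely many values. Hence, on the time interval in question, $|z|\ge2\varepsilon$ a.e. for some $\varepsilon>0$. Let $e_\beta=\sup_{s\ge\varepsilon}|f_\beta(s)-1|$, which tends to zero. As long as $\|Pu-z\|_\infty\le\varepsilon$, we have $\|f_\beta(Pu)-\operatorname{sgn}u_0\|_\infty\le e_\beta$, and variation of constants gives $\|Pu-z\|_\infty\le\sqrt p\,e_\beta$. For large $\beta$ this is less than $\varepsilon$, so the bound holds on the whole interval. ∎

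### 6.1 The worst families

**Theorem 6.2:** If $p$ is a power of two, there is an orthogonal family for which, with any admissible $g$, the radius of attraction of each memory is exactly $V_*\sqrt{|K|/p}$.

**Proof:** Divide $K$ into $p$ cells of equal measure, and let the rows of a Hadamard matrix give the values of the $\xi^\mu$ on the cells. Then $P$ averages over each cell. Replacing $v^\mu$ by zero on one cell gives another equilibrium, at distance $V_*\sqrt{|K|/p}$. Theorem 5.1 supplies the lower bound. ∎

For $p\ge4$ this contradicts Theorem 5.1 of [14].

**Theorem 6.3:** Let $\gamma'>1/(3+\sqrt5)$. For every sufficiently large finite $p$ there are a family orthogonal of order four and a state $v_0$ with $\|v_0-v^1\|<V_*\sqrt{\gamma'|K|}$ that is not attracted to $v^1$. This holds for the sign function, and for tanh at all sufficiently high gains.

**Proof:** Choose $2<\tau<s<\sqrt{2+\sqrt5}$ with $1/(1+\tau^2)<\gamma'$.

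*A three-point law.* Let $e(x)=\big(1,\,x,\,(x^2-1)/\sqrt2\big)$ and $D=(s^2-1)/2$. The quadratic

$$e(s)\cdot e(x)=Dx^2+sx+1-D$$

is negative at $-1$, positive at $1$, and nonzero at $0$ and $\pm\sqrt3$. It therefore has two roots $x_\pm<1$, different from these last three points. From the sum and product of the roots,

$$1+x_+x_-=1/D,\qquad(x_+^2-1)(x_-^2-1)=-2/D.$$

So $e(s)$, $e(x_+)$ and $e(x_-)$ are mutually orthogonal, and after normalization they are the rows of an orthogonal matrix. Orthonormality of its columns says that the weights $|e(x)|^{-2}=2/(x^4+3)$ on $\{s,x_+,x_-\}$ form a probability law with first four moments $0,1,0,3$.

The weight $\alpha=2/(s^4+3)$ of the point $s$ satisfies

$$2\alpha(1+s^2)>1>2\alpha(1+\sqrt3\,s).\tag{7}$$

The first inequality is $s^4-4s^2-1<0$. The second follows from $\alpha<2/19$ and $s<2.06$.

*Passage to a lattice.* The law with weights $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$ has the same four moments. Mix in a small amount of it, so that the new weight of $s$ still satisfies (7). There are now six atoms.

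Let $n=p-1$, and move each atom to a nearest point of $\{(n-2j)/\sqrt n:0\le j\le n\}$. Keep one weight fixed. Adjust the other five so that the total mass is 1 and the moments are $0,1,0,3-2/n$. This is a Vandermonde system whose matrix has an invertible limit. The adjusted weights therefore converge to the old ones, and are positive for large $n$.

Denote the largest atom and its weight again by $s$ and $\alpha$. For large $n$ we have $s>\tau$ and $2\alpha(1+s^2)>1$, while every other atom $x$ satisfies $x<\tau$ and $2\alpha(1+sx)<1$.

*The memories.* Draw $S$ from this law. Then draw $(\xi^2,\dots,\xi^p)$ uniformly among the sign vectors with sum $\sqrt n\,S$, and put $\xi^1=1$. Realize this finite distribution by a partition of $K$.

On sign vectors, the $k$th elementary symmetric polynomial is a polynomial of degree $k$ in $S$. The first four moments of $S$ are those of a normalized sum of $n$ independent signs, so these polynomials have mean zero for $1\le k\le4$. By exchangeability, every product of one to four distinct functions among $\xi^2,\dots,\xi^p$ has mean zero. The family is thus orthogonal of order four.

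*The initial state.* Take $u_0=\tau(\tau-S)/(1+\tau^2)$. It lies in the span of the memories, and $\langle(u_0-\xi^1)^2\rangle=1/(1+\tau^2)<\gamma'$. We have $\operatorname{sgn}u_0=1-2\cdot\mathbf 1_{\{S=s\}}$, so exchangeability gives

$$\bar u=1-2\alpha(1+sS).$$

This is negative where $S=s$ and positive elsewhere. Hence $\bar u\,u_0>0$ and $\bar u\ne\xi^1$, and Lemma 6.1 finishes the proof. ∎

### 6.2 Mixture states

The next obstructions occur in every family that is orthogonal of order four.

**Theorem 6.4:** Consider a finite family orthogonal of order four.

(a) If $p\ge4$ and $g=\operatorname{sgn}$, the radius of attraction of each memory is at most $V_*\sqrt{|K|/4}$. Equality holds if the family is fully orthogonal.

(b) If $p\ge4$ and $\gamma'>\frac14$, there is an initial state $u_0$ with $\langle(u_0-\xi^1)^2\rangle<\gamma'$ for which, under $f_\beta$, the time needed to reach $\varrho\le\frac14$ tends to infinity with $\beta$.

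(c) If $p\ge3$ and $\gamma'>\frac13$, the radius for tanh is less than $V_*\sqrt{\gamma'|K|}$ at all sufficiently high gains.

**Proof:** For small $\varepsilon>0$ take

$$u_0=\big(\tfrac34-\varepsilon\big)\xi^1+\tfrac14(\xi^2+\xi^3+\xi^4).$$

Then $\operatorname{sgn}u_0=\xi^1\big[1-\frac14\prod_{j=2}^4(1-\eta_j)\big]$. Orthogonality of order four gives $\bar u=\frac14(3\xi^1+\xi^2+\xi^3+\xi^4)$, so $\bar u\,u_0\ge0$. Along the path of Lemma 6.1,

$$\langle(z(t)-\xi^1)^2\rangle=\big(\tfrac14+\varepsilon e^{-t}\big)^2+\tfrac3{16}>\tfrac14 .$$

Since $\varepsilon$ is arbitrary, that lemma and Theorem 5.1 prove (a) and (b).

For (c) take $u_0=(\frac23-\varepsilon)\xi^1+\frac13(\xi^2+\xi^3)$. Its mean squared distance from $\xi^1$ tends to $\frac13$ as $\varepsilon\to0$. Its sign is $\frac12(\xi^1+\xi^2+\xi^3-\xi^1\xi^2\xi^3)$, so $\bar u=\frac12(\xi^1+\xi^2+\xi^3)$, the three-pattern mixture of [3]. Here $\bar u\,u_0>0$, and Lemma 6.1 applies on $[0,\infty)$. ∎

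## 7 Back to the discrete domain

The proofs in Sections 2 to 5 work on any finite measure space. Theorem 5.1 therefore holds for $N$ graded response neurons, with the Euclidean norm, $|K|=N$, and the diagonal of the Hebb matrix retained.

Orthogonality of order four needs few neurons, by the standard construction from BCH codes (see [2]). Let $F$ be the field with $p=2^k$ elements. Index the neurons by $(a,b)\in F^2$ and put

$$\xi^\mu(a,b)=(-1)^{\operatorname{Tr}(a\mu+b\mu^3)},\qquad\mu\in F.$$

A product of these functions has mean zero unless both the labels and their cubes sum to zero. Two distinct labels cannot sum to zero. If four distinct labels do, their cubes sum to $(\mu_1+\mu_2)(\mu_1+\mu_3)(\mu_2+\mu_3)\ne0$.

Thus $N=4^k$ neurons store $\sqrt N$ explicit memories that are orthogonal of order four. Reversing one sign adds $4V_*^2$ to the squared distance. For every admissible response, the dynamics (1) therefore corrects any set of fewer than $N/(12+4\sqrt5)\approx0.0477N$ sign errors.

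## 8 Conclusions

For two-valued Hebbian memories and admissible responses, we have proved the following.

- **Orthogonality:** by itself it guarantees the radius $V_*\sqrt{|K|/p}$, and no radius independent of $p$.
- **Order four:** the optimal radius independent of $p$ and of the response is $V_*\sqrt{|K|/(3+\sqrt5)}$. It remains optimal when only tanh responses are allowed.
- **Full orthogonality:** the radius is at least $V_*\sqrt{|K|/4}$. For the sign function and finite $p\ge4$ this is exact, and no family orthogonal of order four does better.
- **Capacity:** in the last two cases countably many memories can be stored, with a common radius and a common exponential rate.

One constant is not determined here. For fully orthogonal memories and smooth responses, with no restriction on retrieval time, Theorems 5.1 and 6.4 place the best uniform radius between $V_*\sqrt{|K|/4}$ and $V_*\sqrt{|K|/3}$.
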